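# Samples, Rounds and Bits in Federated Reinforcement Learning: The Trade-off for Arbitrary Protocols at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents that jointly estimate the optimal Q-function of a Markov decision process with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. Each agent holds $n$ independent transitions per state-action pair and uploads $B\cdot SA$ bits in total, where $B\ge1$, over $R$ rounds. We show that accuracy $\varepsilon$ is attainable exactly when

$$Mn\gtrsim H^3/\varepsilon^2\qquad\text{and}\qquad R\,(n+MB)\gtrsim H .$$

A new algorithm, Fed-PVI, shows that these conditions suffice up to logarithmic factors. The converse holds for all interactive protocols on polynomially large state spaces. If the second condition fails by any fixed power of $H$, the worst-case error is asymptotically that of a constant guess.

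Consequently, with one table per agent per round, the worst-case round complexity of sample-optimal learning is $1+(\varepsilon^2/H)^{1/3}$ up to subpolynomial factors. Polylogarithmically many rounds suffice for $\varepsilon\le\sqrt H$, and the worst case over all accuracies is $H^{1/3}$.

**Keywords:** federated reinforcement learning, round complexity, communication complexity, sample complexity, pointer chasing

## 1 Introduction

Reinforcement learning needs many samples, particularly when the horizon is long. Federated methods divide the sampling among $M$ agents, in the hope that each needs only a $1/M$ fraction of the data. The price of this linear speedup is communication.

Salgia and Chi (2024) quantified that price for Q-learning. They showed that local Q-learning with intermittent averaging and standard step sizes needs $\tilde\Omega(H)$ rounds to benefit from collaboration. They also gave a sample-optimal algorithm for $\varepsilon\le1$ that uses $\tilde O(H)$ rounds and $\tilde O(SAH)$ bits per agent. Their lower bound concerns a particular update rule, and they asked whether other algorithms can communicate less. This leads to two questions.

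- *Limits of the problem itself.* When all agents sample the same environment, how much communication does every protocol need?
- *Attaining the limits.* Can one algorithm be optimal in samples, rounds and bits together, for every number of agents and every accuracy?

### 1.1 Main results

We answer both questions in the synchronous generative-model setting of Salgia and Chi.

- **A lower bound for all protocols (Theorem 1).** If $R(n+MB)\le H^{1-\kappa}$ for a fixed $\kappa>0$, every protocol has worst-case error at least $(1/2-o(1))H$. Messages and local computation are unrestricted. Thus polynomially many rounds can be necessary even when the agents' data are identically distributed and the pooled data suffice.

- **A matching algorithm (Theorem 2).** Whenever $Mn\ge H^3/\varepsilon^2$, Fed-PVI reaches accuracy $\varepsilon$ in $\tilde O(1+H/(n+MB))$ rounds. Each agent uses $\tilde O(n)$ samples per pair and uploads $\tilde O(BSA)$ bits in total. For $\varepsilon\le1$, this removes a factor $H$ from both the rounds and the bits of Salgia and Chi.

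| Method | Range of $\varepsilon$ | Samples per pair | Rounds | Total bits |
|---|---|---|---|---|
| Woo et al. (2023) | $\le1$ | $H^5/(M\varepsilon^2)$ | $MH$ | not analyzed |
| Salgia and Chi (2024) | $\le1$ | $H^3/(M\varepsilon^2)$ | $H$ | $SAH$ |
| Fed-PVI | $\le\sqrt H$ | $H^3/(M\varepsilon^2)$ | $1$ | $SA$ |
| Fed-PVI | $\le H$ | $H^3/(M\varepsilon^2)$ | $1+\min\{\frac{M\varepsilon^2}{H^2},\frac{H}{MB}\}$ | $BSA$ |

*Table 1. Per-agent costs, omitting logarithms and rounding. By Theorem 1, for $\varepsilon\le H/3$ the number of rounds in the last row cannot be improved by any fixed power of $H$.*

### 1.2 Related work

**Single-agent learning.** The minimax sample complexity is $\tilde\Theta(SAH^3/\varepsilon^2)$ (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020), and it is attainable at every accuracy (Li et al., 2024). Building on the truncated updates of Jin et al. (2024), Chen, Lu and Zhang (2026) attained it with $\tilde O(SA)$ memory. Passing their memory from agent to agent gives a protocol with $\tilde O(SA)$ bits per agent but $M$ sequential rounds. Our outer loop borrows their optimistic iterates, capped decrements and dyadic estimates.

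**Federated reinforcement learning.** Khodadadian et al. (2022) and Woo et al. (2023) proved linear speedups for federated Q-learning; see Chen et al. (2026) for a recent account. Later work treats average rewards (Jiao et al., 2026) and adversarial agents (Maity and Mitra, 2026), with round counts linear in the relevant horizon. Lower bounds for general protocols are known for one-round offline problems (Ziomek et al., 2022) and for data sharded over a network (Shihab, 2026). Neither covers many rounds with identically distributed data.

**Preconditioning and sample reuse.** Our inner solver is operator splitting value iteration (Rakhsha et al., 2022) with an empirical model, in the spirit of statistical preconditioning (Shamir et al., 2014). Reusing samples across accurately solved, shorter-horizon subproblems is an idea of Jin et al. (2025). We implement it with the random rounding of Saks and Zhou (1999).

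**Communication lower bounds.** The hard instance combines pointer chasing (Nisan and Wigderson, 1993) with hide-and-seek problems (Shamir, 2014; Braverman et al., 2016). Assadi et al. (2019) hide each pointer inside a costly subproblem, as we do. Pointer chasing has also been studied with randomly partitioned inputs (Chakrabarti et al., 2008) and under local privacy (Joseph et al., 2019). In our setting every agent has noisy information about every pointer. We replace round elimination by a stopping-time argument and an inversion count from sortedness testing (Ergün et al., 2000).

## 2 Background and Problem Formulation

### 2.1 Markov decision processes

The MDP has known rewards $r(s,a)\in[0,1]$, a known discount factor $\gamma$ and an unknown kernel $P$. For a function $v$ of the state, write $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$. We also view $v$ as a function of $(s,a)$ that ignores $a$. The optimal values satisfy $Q^\star=r+\gamma PV^\star$ and $V^\star(s)=\max_aQ^\star(s,a)$, and lie in $[0,H]$.

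We call $V$ a *supersolution* if $V\ge r+\gamma PV$ at every pair. Every supersolution dominates $V^\star$, and the constant $H$ is one.

### 2.2 Protocols and performance measures

In an **$(n,R,B)$-protocol**, where $n,R,B\ge1$, each agent draws $n$ independent next states from every pair. In each of $R$ rounds, the agents simultaneously upload binary strings, possibly empty, and the server then broadcasts anything it knows. A message may depend on the sender's data, earlier broadcasts, and public or private randomness. Each agent uploads at most $BSA$ bits in total.

As in Salgia and Chi (2024), only uploads are charged. Our algorithm produces its estimate $\hat Q$ at the server. Our lower bound also allows an agent to produce $\hat Q$ using its own data. The error is $\|\hat Q-Q^\star\|_\infty$.

The condition $Mn=\Omega(H^3/\varepsilon^2)$ is needed even with unlimited communication. For $H\ge2$ and $\varepsilon\le H/100$, consider a state of reward 1 that falls into a zero-reward sink with probability either $1/H$ or $(1+25\varepsilon/H)/H$. The two values differ by more than $2\varepsilon$, while the pooled samples have KL divergence $O(Mn\varepsilon^2/H^3)$.

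## 3 Communication Complexity Lower Bound

**Theorem 1.** *For every $\kappa\in(0,1)$ there is a constant $C_\kappa$ with the following property. Suppose that $A\ge2$, $S\ge H^{C_\kappa}$, $\log(SA)\le H^{\kappa/8}$ and*

$$R\,(n+MB)\le H^{1-\kappa}.$$

*Then for every $(n,R,B)$-protocol there is an MDP on which, with probability $1-o(1)$,*

$$\|\hat Q-Q^\star\|_\infty\ge\big(\tfrac12-o(1)\big)H .$$

*The $o(1)$ terms depend only on $\kappa$ and $H$, and vanish as $H\to\infty$.*

The constant estimate $H/2$ has error at most $H/2$. Below the threshold, therefore, the data are asymptotically useless in the worst case.

The hard MDP hides a sequence of permutations, and a start state is valuable only if following them leads to the reward. Each pointer is encoded by transitions whose probabilities are well below $1/(n+MB)$. No single agent can recognize these transitions, and the uploads can expose only a small fraction of them. A controller that knows a pointer can follow it by waiting somewhat more than $n+MB$ steps. Nearly $H/(n+MB)$ pointers therefore fit in one horizon.

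A protocol can discover many pointers ahead of time, so a union bound over rounds would lose a polynomial factor. We show instead that the discovery times along the relevant path are nearly sorted, which forces most of them to be distinct. The proof is in Appendix A.

**Remark 1 (Size of the state space).** Some lower bound on $S$ is necessary. If $B\gtrsim S\log(n+1)$, the agents can upload all their transition counts in one round.

## 4 The Fed-PVI Algorithm

### 4.1 Algorithm description

Federated Preconditioned Value Iteration (Fed-PVI) lowers a supersolution toward $V^\star$. An epoch starts with error at most $u$ and halves this bound in $K=O(H/h)$ steps, where

$$h=\min\{H,\max\{n,MB\}\}.$$

Each step solves an empirical MDP of horizon $h$. The parameters $K$, $\lambda$ and $w$ are set in Section 4.1.3.

> **Algorithm 1: Fed-PVI**
>
> 1. If $h>n$, each agent uploads $\lceil hw/M\rceil$ samples per pair. The server keeps their empirical kernel $\tilde P$.
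> 2. Set $V=H$. For $u=H,H/2,\dots$, while $u>\varepsilon/2$:
>    - Set $V_0=V$, $\sigma=uh/(8H)$ and $q_0=r+\gamma H-\gamma\,\mathrm{Estimate}(H-V_0,\ \lambda u/H^2,\ wH^3/u^2)$.
>    - For $k=0,\dots,K-1$:
>      - If $k\ge1$, let $2^l$ be the largest power of two dividing $k$, and set $q_k=q_{k-2^l}-\gamma\,\mathrm{Estimate}(V_{k-2^l}-V_k,\ \lambda/(2^l\sigma),\ 2^lhw)$.
>      - Set $c_k=\min\{0,q_k-V_k\}$ and $V_{k+1}=V_k+\mathrm{Descend}(c_k)$.
>    - Set $V=V_K$.
> 3. Return $\hat Q=r+\gamma\hat PV$, using a job of size $wH^2/\varepsilon^2$ and uploads of precision $\varepsilon/4$.

The samples not used in line 1 are split into *batches* of $nw$ samples per pair. A *job of size $m$* takes $\lceil m/(nw)\rceil$ unused batches, assigned to the agents in cyclic order. We write $\hat P$ for the empirical kernel of the current job. The server obtains an average under $\hat P$ in one round, by receiving one table per batch.

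#### 4.1.1 The Estimate sub-routine

$\mathrm{Estimate}(x,\theta,m)$ uses a job of size $m$ to return a lower confidence bound on $Px$:

$$\hat x(s,a)=\sum_{s'}\hat P(s'|s,a)\Big[x(s')-\theta\big(x(s')-x(s)\big)^2\Big]-\frac{5\iota}{\theta m}.$$

Uploads are rounded to precision $\iota/(\theta m)$.

#### 4.1.2 The Descend sub-routine

$\mathrm{Descend}(c)$ uses a job of size $hw$. Put $\beta=1-1/h\le\gamma$ and $\bar c=c+2\lambda\sigma/h$. Let $D$ be the solution of

$$D(s)=\max\Big\{-\sigma,\ \max_a\big[\bar c+\beta\hat PD\big](s,a)\Big\}.\tag{1}$$

Since $c\le0$, we have $\|D\|_\infty\le\sigma$. The intended output is

$$X=\min\{0,\mathrm{round}(g(D))\},\qquad g(t)=\frac{3t}4-\frac{t^2}{8\sigma}.\tag{2}$$

Rounding is to the nearest point of a grid of mesh $\eta=\lambda\sigma/(4h)$ with a fresh uniform shift. The concavity of $g$ compensates for the sampling error in (1).

If $h\le n$, the job is a single batch, and its owner computes and uploads $X$. Otherwise, the server starts from $D^0=0$. For $i=0,\dots,J-1$ it requests $\hat PD^i$ and solves

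$$D^{i+1}(s)=\max\Big\{-\sigma,\ \max_a\big[\bar c+\beta\hat PD^i+\beta\tilde P(D^{i+1}-D^i)\big](s,a)\Big\}.\tag{3}$$

It then evaluates (2) with $D^J$, clipped to $[-\sigma,\sigma]$, in place of $D$. These uploads have precision $\eta'/(4h)^J$, where $\eta'=\eta e^{-\iota}$.

#### 4.1.3 Setting the parameters

Let $K=2^L$ be the least power of two that is at least $16H/h$. For sufficiently large universal constants $C_0$ and $C_1$, set

$$\iota=C_0\log\frac{2SAH^2}{\varepsilon\delta},\qquad \lambda=\frac1{1000(L+1)},\qquad w=\lceil C_1\iota^5\rceil,\qquad J=1+\Big\lceil\log_2\frac{6h\sigma}{\eta'}\Big\rceil .$$

Then $L$, $1/\lambda$ and $J$ are all $O(\iota)$.

### 4.2 Performance guarantees

**Theorem 2.** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$, $B\ge1$ and $Mn\ge H^3/\varepsilon^2$. On every MDP, Fed-PVI satisfies $\|\hat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$. It runs for*

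$$O\Big(\iota^2\Big(1+\frac H{n+MB}\Big)\Big)$$

*rounds. Each agent uses $O(\iota^7n)$ samples per pair, uploads $O(\iota^6BSA)$ bits, and sends $O(\iota^2)$ nonempty messages.*

The proof is in Appendix B. Together, the two theorems determine the cost of linear speedup.

**Corollary 1.** *Let $\varepsilon\le H/3$, and give each agent $\tilde O(\lceil H^3/(M\varepsilon^2)\rceil)$ samples per pair. The following numbers of rounds are sufficient up to powers of $\iota$. Under the conditions on $S$ and $A$ in Theorem 1, they are also necessary up to powers of $\iota$ and a factor $H^\kappa$.*

| Upload budget per agent | Given $M$ | Worst case over $M$ |
|---|---|---|
| $\tilde O(BSA)$ bits in total | $1+\min\{M\varepsilon^2/H^2,\ H/(MB)\}$ | $1+\varepsilon/\sqrt{BH}$ |
| $\tilde O(SA)$ bits per round | $1+\min\{M\varepsilon^2/H^2,\ \sqrt{H/M}\}$ | $1+(\varepsilon^2/H)^{1/3}$ |

*Proof.* Substitute the sample size into $H/(n+MB)$. For the second row, take $B=R$ and spread line 1 of Algorithm 1 over $R$ rounds. Each worst case occurs when the two terms of the minimum are equal. ∎

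**A transition at $\varepsilon=\sqrt H$.** For $\varepsilon\le\sqrt H$, the statistical requirement gives $Mn\ge H^2$. Then either a single agent, or the server with one sample from each agent, holds $H$ samples per pair. At coarser accuracies both may hold fewer, and interaction must make up the difference.

**Rounds versus messages.** Salgia and Chi count the messages sent by an average agent, which equals the number of rounds for their algorithms. By that measure Fed-PVI always has polylogarithmic cost. What Theorem 1 constrains is the number of sequential rounds.

## 5 Conclusion

For arbitrary protocols, the sample-communication trade-off is governed by the conditions $Mn\gtrsim H^3/\varepsilon^2$ and $R(n+MB)\gtrsim H$.

Our bounds leave a subpolynomial gap. They do not settle total budgets below $SA$ bits per agent, or sampling that is allocated adaptively across pairs. Fed-PVI also uploads some raw transitions when $h>n$, and it would be useful to know how formal privacy constraints change that regime.

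## Appendix A. Proof of Theorem 1

We first build a random MDP whose values reveal the endpoint of a hidden path. We then define the time at which a protocol notices each part of that path. Finally, we show that these times are nearly sorted.

Notation is local to this appendix. Implicit constants depend only on $\kappa$, and $H$ is sufficiently large.

### A.1 Introducing the hard instance

Define the constants

$$p=2+\lceil100/\kappa\rceil,\qquad c=\lceil32p/\kappa\rceil,\qquad d=1+\lceil(4c+4)/\kappa\rceil,\qquad C_\kappa=d+2,$$

and the parameters

$$\Gamma=H^{\kappa/20},\qquad \tau=H^{-\kappa/10},\qquad \nu=H^{-\kappa/4},\qquad \rho=H^{\kappa/(8p)},$$

$$Z=\lceil(n+MB)H^{\kappa/2}\rceil,\qquad K=\lceil RH^{\kappa/4}\rceil,\qquad N=Kd,\qquad W=Z^d .$$

They satisfy $MR\le H$ and

$$NZ=O(H^{1-\kappa/4}),\qquad \Gamma^{2-p}\le H^{-5},\qquad \rho^{c/2}\ge H^2,\qquad \nu\rho^{p+1}=o(1).\tag{4}$$

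**The graph.** There are levels $0,\dots,N$. The nodes of each level are the $W$ strings in $\mathbb Z_Z^d$. For symbols $x,y$ and a string $w$ of length $d-1$, the level-$\ell$ edge $(x,w,y)$ joins the node $xw$ at level $\ell-1$ to the node $wy$ at level $\ell$.

For each $(\ell,w)$, draw an independent uniform permutation $\pi_{\ell,w}$ of $\mathbb Z_Z$. An edge is *fast* if $y=\pi_{\ell,w}(x)$, and *slow* otherwise. The fast edges form a perfect matching between consecutive levels. Following them from $u_0=0^d$ gives the *true path* $u_0,\dots,u_N$. *Block $k$* consists of levels $(k-1)d+1,\dots,kd$.

**The MDP.** Transitions go from higher levels to lower ones. The level-0 nodes and one extra sink are absorbing. The reward is 1 at $u_0$ and 0 everywhere else.

Every other node has $c$ *attempts*, each built as follows.

- A balanced binary tree of deterministic moves has $I_0=\lfloor S/(4NWc)\rfloor$ leaves. The node itself is the root of its first attempt. Surplus actions inside the tree copy action 1.
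- The $I=I_0A$ leaf-action pairs are called *rows*. Each row moves at random to one of the attempt's $Z$ *gates*, one for each edge going down from the node.
- At a gate, action 1 crosses the edge. Any other action returns to the root of the attempt, except with probability $\alpha=\sqrt\rho/Z$. In that case it moves to the next attempt, or to the sink after the last attempt.

This uses at most $NWc(2I_0+Z)+W+1\le S$ states. The remaining states are absorbing. The number of rows satisfies

$$NWcI\ge SA/8.\tag{5}$$

A *cell* is a row together with a gate of the same attempt. Equivalently, it is a triple (edge, attempt, row index). For every edge and attempt, draw an independent uniform *label* in $[I]$. Let $\theta$ be the set of cells whose edge is fast and whose row index equals the label. We call the law of $\theta$ the *prior*.

Give weight $\rho$ to the cells in $\theta$ and weight 1 to all other cells. Each row picks a gate with probability proportional to these weights.

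**Lemma 1.** *With probability $1-o(1)$ under the prior, $V^\star(u_N)\ge(1-o(1))H$, and $V^\star(u)=o(H)$ uniformly over the other nodes $u$ at level $N$.*

On this event, an estimate with error below $(1/2-o(1))H$ identifies $u_N$ as the level-$N$ node of largest estimated value. It therefore suffices to show that every protocol guesses $u_N$ with probability $o(1)$ under the prior.

### A.2 Notation and preliminary results

**Poisson inputs.** Call any set $\theta$ of cells a *world*. Under $\mathbb P_\theta$, agent $m$ receives independent Poisson counts $X_m=(X_{m,\chi})_\chi$, with mean $\rho\nu$ for $\chi\in\theta$ and mean $\nu$ otherwise.

Each row total has mean at least $Z\nu\ge nH^{\kappa/4}$. Hence all totals are at least $n$, except with probability $MSA\exp(-H^{\kappa/4}/8)=o(1)$. By ordering the observations in a row at random and keeping the first $n$, an agent obtains independent samples from that row. All other transitions are known and can be simulated. So it is enough to prove the claim for Poisson inputs.

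Fix the protocol's randomness, and append a round in which the guess $\hat u$ is announced. There are now $\bar R=R+1$ rounds, with transcript $\Pi$.

We use the usual *rectangle property*: the inputs consistent with $\Pi_{\le t}$ form a product set $\prod_m\mathcal C_m$. The set $\mathcal C_m$ depends only on $\Pi_{<t}$ and on agent $m$'s message in round $t$. In particular, the inputs remain independent given $\Pi_{\le t}$. All worlds have the same possible transcripts.

**Information.** An agent has at most $2^{2BSA+R}$ message sequences, so $\Pi$ has entropy at most $4MBSA$. Order the cells so that earlier blocks come first. With $\mathrm I_\theta$ denoting mutual information under $\mathbb P_\theta$, define

$$\mathsf I_\theta(\chi)=\sum_m \mathrm I_\theta(X_{m,\chi};\Pi\mid X_{m,<\chi}).$$

Independence and the chain rule give $\sum_\chi\mathsf I_\theta(\chi)\le4MBSA$. Averaging over the prior, put

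$$f_k=\frac2{WZI}\ \mathbb E\sum_{\chi\in\text{block }k}\mathsf I_\theta(\chi).$$

Then (5) gives

$$\frac1K\sum_kf_k\le\frac{64cd\,MB}Z=O(H^{-\kappa/2}).\tag{6}$$

**Moments.** The $j$-th moment of the likelihood ratio of $\mathrm{Poi}(a)$ to $\mathrm{Poi}(b)$, under the latter, is $\exp(a^jb^{1-j}-ja+(j-1)b)$. Let $L$ be the likelihood ratio of one agent's input between two worlds that differ in at most $4cd$ cells. By (4), under the reference world,

$$\mathbb EL^p\le2,\qquad \mathbb EL^{-p}\le2.\tag{7}$$

**Clocks.** The next lemma measures how much evidence the protocol has collected about a few cells.

**Lemma 2.** *Let $\theta$ be a world, and let $\mathcal D$ be a set of at most $2cd$ cells in block $k$, disjoint from $\theta$. There are functions $Y_t=Y_t[\theta,\mathcal D]$ of $\Pi_{<t}$, with $0=Y_0\le Y_1\le\dots\le Y_{\bar R}$, such that the following hold.*

*(a) For every stopping time $T\le\bar R$ of the transcript, the laws of $\Pi_{\le T}$ satisfy $\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta\cup\mathcal D})\le\mathbb E_\theta Y_T$.*

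*(b) $\mathbb E_\theta Y_{\bar R}\le2\Gamma^2\sum_{\chi\in\mathcal D}\mathsf I_\theta(\chi)+H^{-2}$.*

*(c) If $\vartheta$ differs from $\theta$ in at most $4cd$ cells, all in blocks before $k$, then*

$$\mathbb P_\vartheta\big(Y_{\bar R}[\theta,\mathcal D]>\tau/2\big)\le\frac{2\Gamma^2}\tau\,\mathbb E_\vartheta Y_{\bar R}[\vartheta,\mathcal D]+H^{-2}.$$

**Scrambling a path.** Let $v$ be a node at level $(k-1)d$, and follow its fast path through block $k$. For each edge $(x,w,\bar y)$ of this original path, at level $\ell$, draw a uniform symbol $y$ and exchange the outputs $\bar y$ and $y$ of $\pi_{\ell,w}$. Keep all labels. The resulting world $\theta'$ gains at most $2cd$ cells and loses at most $2cd$ cells.

**Lemma 3.** *Let $\theta$ follow the prior.*

*(a) If $v=u_{(k-1)d}$, then $\theta'$ follows the prior. Each original node $u_\ell$ with $\ell\ge kd$ is uniform and independent of the new permutations and the labels.*

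*(b) If $v$ is uniform and independent of the permutations and labels, then $\theta'$ follows the prior. For every cell $\chi$,*

$$\Pr(\chi\in\theta'\setminus\theta\mid\theta)\le\frac2{WZI},\qquad \Pr(\chi\in\theta\setminus\theta'\mid\theta')\le\frac2{WZI}.$$

### A.3 Main analysis

**Step 1: discovery times.** Let $\theta^k$ be obtained from $\theta$ by scrambling the true path in block $k$, with independent randomness for each $k$. Put $\mathcal D_k^+=\theta^k\setminus\theta$ and $\mathcal D_k^-=\theta\setminus\theta^k$. Let $T_k$ be the first $t\le\bar R$ for which

$$Y_t[\theta,\mathcal D_k^+]+Y_t[\theta^k,\mathcal D_k^-]>\tau,$$

and set $T_k=\bar R+1$ if there is no such $t$.

Condition on all these worlds. Since $Y_t$ depends only on $\Pi_{<t}$, the time $T_k-1$ is a stopping time. Apply Lemma 2(a) to compare each of $\theta$ and $\theta^k$ with $\theta\cup\theta^k$. Pinsker's inequality gives

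$$\mathrm{TV}\big(\mathbb P_\theta(\Pi_{<T_k}\in\cdot),\ \mathbb P_{\theta^k}(\Pi_{<T_k}\in\cdot)\big)\le\sqrt{2\tau}.\tag{8}$$

By Lemma 3(a), a transcript generated in world $\theta^k$ guesses the original $u_N$ with probability $1/W$, on average over the worlds. If $T_k>\bar R$, the stopped transcript contains the guess. Hence, for every $k$,

$$\Pr(\hat u=u_N)\le\Pr(T_k\le\bar R)+\sqrt{2\tau}+1/W.\tag{9}$$

**Step 2: inversions are rare.** Call a pair $j<k$ an *inversion* if $T_k\le\min\{T_j,\bar R\}$. Given the worlds, this event is determined by $\Pi_{<T_j}$. By (8), its probability is at most

$$\sqrt{2\tau}+\mathbb E\,\mathbb P_{\theta^j}(T_k\le\bar R).$$

Let $\theta^{jk}$ be the world obtained by making both modifications. By Lemma 3(a) for block $j$, the node $u_{(k-1)d}$ is uniform and independent of the permutations and labels of $\theta^j$. So the pair $(\theta^j,\theta^{jk})$ is distributed as in Lemma 3(b). Lemma 2(b) now yields

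$$\mathbb E\,\mathbb E_{\theta^j}Y_{\bar R}[\theta^j,\mathcal D_k^+]\le\epsilon_k,\qquad \mathbb E\,\mathbb E_{\theta^{jk}}Y_{\bar R}[\theta^{jk},\mathcal D_k^-]\le\epsilon_k,$$

where $\epsilon_k=2\Gamma^2f_k+H^{-2}$. By Lemma 2(a), the full transcripts under $\theta^j$ and $\theta^{jk}$ have expected total variation distance at most $\sqrt{2\epsilon_k}$.

If $T_k\le\bar R$, one of the two clocks defining $T_k$ exceeds $\tau/2$. For the first clock, apply Lemma 2(c) to the worlds $\theta$ and $\theta^j$. For the second, change the transcript law from $\mathbb P_{\theta^j}$ to $\mathbb P_{\theta^{jk}}$, and apply Lemma 2(c) to the worlds $\theta^k$ and $\theta^{jk}$. This gives

$$\Pr\big((j,k)\text{ is an inversion}\big)\le b_k:=\sqrt{2\tau}+\sqrt{2\epsilon_k}+\frac{4\Gamma^2\epsilon_k}\tau+2H^{-2}.$$

By (6) and Jensen's inequality, $\frac1K\sum_kb_k=O(H^{-\kappa/20})$.

**Step 3: few inversions force many rounds.** Give an inversion $(j,k)$ the weight $1/(k-j)$, and let $F$ be the total weight. Step 2 shows that

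$$\mathbb EF\le(1+\log K)\sum_kb_k=o(K).$$

Call an index *heavy* if the inversions containing it have total weight at least $1/2$. There are at most $4F$ heavy indices.

Every inversion $(j,k)$ has a heavy endpoint. Indeed, take $j<i<k$. If $T_i\ge T_k$, then $(i,k)$ is an inversion; otherwise $(j,i)$ is one. Counting $(j,k)$ itself, we have found $k-j$ inversions that contain $j$ or $k$, each of weight at least $1/(k-j)$.

The non-heavy indices with $T_k\le\bar R$ therefore have distinct discovery times, and

$$\#\{k:T_k\le\bar R\}\le\bar R+4F .$$

Averaging (9) over $k$ gives $\Pr(\hat u=u_N)\le\bar R/K+o(1)=o(1)$. Together with Lemma 1, this proves Theorem 1. ∎

### A.4 Proofs of auxiliary lemmas

#### A.4.1 Proof of Lemma 1

**The true endpoint.** In each attempt, choose the row labeled by the fast edge, and cross only that edge. Each draw finds it with probability at least $\rho/(2Z)$. An attempt thus fails with probability at most $2Z\alpha/\rho=2/\sqrt\rho$.

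By (4), this policy goes from $u_N$ to $u_0$ except with probability $N(2/\sqrt\rho)^c=o(1)$. Its expected absorption time is $O(NZ\log S)=o(H)$. Since $H\gamma^t\ge H-t$, its value is $(1-o(1))H$.

**Routes with few slow edges do not merge.** A route upward from $u_0$ is described by its offsets $y-\pi_{\ell,w}(x)$. At most $(NZ+1)^c$ offset sequences of length $N$ have at most $c$ nonzero entries.

Fix two such sequences. If their routes separate and later merge, then at some level they occupy nodes $xw$ and $x'w$ with $x\ne x'$. So they appended different symbols and then agreed on the next $d-1$ symbols. During those $d-1$ steps their suffixes of length $d-1$ differ, so they use different, independent permutations. Each agreement therefore has conditional probability $1/Z$.

A union bound shows that some pair merges with probability at most

$$(NZ+1)^{2c}NZ^{1-d}\le1/H .$$

Assume from now on that no pair does.

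**The other endpoints.** Under any policy, the expected number of draws at a node is at most $c/\alpha$. A given slow edge is therefore crossed with probability at most $q:=c/(\alpha Z)=c/\sqrt\rho$.

Let $\mathrm{dist}(u)$ be the least number of slow edges on a route from $u_0$ to $u$. Let $v(u)$ be the largest probability of reaching $u_0$ from $u$. We claim that at level $\ell$,

$$v(u)\le q^{\min\{\mathrm{dist}(u),c\}}+\ell q^c .$$

This is clear at level 0. At level $\ell\ge1$, at most one lower neighbor $z$ of $u$ has $\mathrm{dist}(z)<c$, because routes do not merge. By induction, every other lower neighbor has $v\le\ell q^c$. The neighbor $z$, if it exists, adds at most $q^{\mathrm{dist}(z)}$ when its edge is fast and at most $q^{\mathrm{dist}(z)+1}$ when it is slow. In both cases this is at most $q^{\mathrm{dist}(u)}$, which proves the claim.

Every $u\ne u_N$ at level $N$ has $\mathrm{dist}(u)\ge1$. Thus $V^\star(u)\le H(q+Nq^c)=o(H)$. ∎

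#### A.4.2 Proof of Lemma 2

Let $U_m$ be agent $m$'s counts in the blocks before $k$. Let $\Lambda_m$ be the likelihood ratio of $X_m$ in world $\theta\cup\mathcal D$ relative to world $\theta$. It depends only on $X_{m,\mathcal D}$, and $\Lambda_m\ge e^{-2cd\rho\nu}\ge1/2$. Define

$$\lambda_{m,t}=\mathbb E_\theta[\Lambda_m\mid U_m,\Pi_{\le t}],\qquad g_{m,t}=\mathbb E_\theta\Big[\log\frac{\lambda_{m,t-1}}{\lambda_{m,t}}\ \Big|\ U_m,\Pi_{<t}\Big],$$

$$Y_t=\sum_{t'\le t}\sum_m\mathbb E_\theta[g_{m,t'}\mid\Pi_{<t'}].$$

The sequence $\lambda_{m,t}$ is a martingale that starts at 1 and stays at least $1/2$. Hence

$$0\le g_{m,t}\le\log(2\lambda_{m,t-1})\le\lambda_{m,t-1}.$$

By the rectangle property, the functions $\lambda_{m,t}$ and $g_{m,t}$ depend on the world only through the law of agent $m$'s counts outside $U_m$. They are therefore unchanged if $\theta$ is modified before block $k$.

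**(a)** The likelihood ratio of the stopped transcript is $\prod_m\mathbb E_\theta[\lambda_{m,T}\mid\Pi_{\le T}]$. By Jensen's inequality and telescoping, the divergence is at most

$$\sum_m\mathbb E_\theta[-\log\lambda_{m,T}]=\sum_{m,t}\mathbb E_\theta\big[\mathbf 1\{t\le T\}\,g_{m,t}\big]=\mathbb E_\theta Y_T .$$

**(b)** For $x\ge1/2$ we have $x-1-\log x\le2(x-1)^2$. The preceding identity with $T=\bar R$ thus gives

$$\mathbb E_\theta Y_{\bar R}\le2\sum_m\mathrm{Var}_\theta(\lambda_{m,\bar R}).$$

Write $\Lambda_m=\min\{\Lambda_m,\Gamma\}+(\Lambda_m-\Gamma)_+$. By Pinsker's inequality, the conditional expectation of the first part has variance at most $\frac12\Gamma^2\,\mathrm I_\theta(X_{m,\mathcal D};\Pi\mid U_m)$. By (7), that of the second part has variance at most $2\Gamma^{2-p}$. Therefore

$$\mathbb E_\theta Y_{\bar R}\le2\Gamma^2\sum_m\mathrm I_\theta(X_{m,\mathcal D};\Pi\mid U_m)+8M\Gamma^{2-p}.$$

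Expand each mutual information by the chain rule. Since the counts are independent, conditioning the term for $\chi$ on all of $X_{m,<\chi}$ can only increase it. Together with (4), this proves (b).

**(c)** Let $L_m$ be the likelihood ratio of $X_m$ in world $\theta$ relative to world $\vartheta$. It is a function of $U_m$. By the rectangle property,

$$\mathbb E_\theta[g_{m,t}\mid\Pi_{<t}]=\frac{\mathbb E_\vartheta[L_mg_{m,t}\mid\Pi_{<t}]}{\mathbb E_\vartheta[L_m\mid\Pi_{<t}]}.$$

By (7) and the inequalities of Jensen and Markov, all denominators are at least $1/\Gamma$, except with $\mathbb P_\vartheta$-probability $2M\bar R\,\Gamma^{-p}$.

For the numerators, use $g_{m,t}\le\lambda_{m,t-1}$ and $\mathbb E_\vartheta[\lambda_{m,t-1}\mid U_m]=1$:

$$\mathbb E_\vartheta[L_mg_{m,t}]\le\Gamma\,\mathbb E_\vartheta g_{m,t}+\mathbb E_\vartheta[L_m\mathbf 1\{L_m>\Gamma\}]\le\Gamma\,\mathbb E_\vartheta g_{m,t}+2\Gamma^{1-p}.$$

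The functions $g_{m,t}$ are the same in both worlds, so $\sum_{m,t}\mathbb E_\vartheta g_{m,t}=\mathbb E_\vartheta Y_{\bar R}[\vartheta,\mathcal D]$. Markov's inequality now gives (c), since the remainder $2M\bar R\,\Gamma^{-p}+4M\bar R\,\Gamma^{2-p}/\tau$ is at most $H^{-2}$. ∎

#### A.4.3 Proof of Lemma 3

Fix $x$, and let $\pi'$ be $\pi$ with the outputs $\bar y=\pi(x)$ and $y$ exchanged. The map $(\pi,y)\mapsto(\pi',\bar y)$ is an involution, so it preserves the uniform law.

In both parts of the lemma, $v$ is independent of the permutations in block $k$. Apply the observation level by level. It shows that the new permutations of the block and the original symbols $\bar v=\bar y_1\cdots\bar y_d$ are jointly uniform. They are also independent of $v$, the labels and the other blocks. In particular, $\theta'$ follows the prior.

**(a)** Here $\bar v=u_{kd}$. Later nodes are images of $\bar v$ under bijections determined by later blocks, so the claim follows.

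**(b)** At each level, the only edges that can be added are $(x,w,y)$ and $(\pi^{-1}(y),w,\pi(x))$. Given $\theta$, the node $xw$ and the symbol $y$ are uniform and independent. Each of these two edges is therefore uniform among the $WZ$ edges of the level.

The only edges that can be removed are $(x,w,\bar y)$ and $(\pi'^{-1}(\bar y),w,\pi'(x))$. Given $\theta'$, the string $xw\bar y$ is a window of the uniform string $v\bar v$. These two edges are thus uniform as well.

Finally, given a world and an edge that is slow in it, the labels of that edge are uniform. This contributes the factor $1/I$. ∎

## Appendix B. Analysis of Fed-PVI

### B.1 Establishing the sample and communication complexity bounds

There are $O(\iota)$ epochs, each with $K\le32H/h$ steps of $O(J)$ rounds. This gives the bound on rounds.

Since $Mn\ge H$ and $h\ge\min\{H,n\}$, both $K$ and $Kh/n$ are at most $32M$. Within one epoch:

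- computing $q_0$ uses at most $4M$ batches;
- the estimates at scale $2^l$ use at most $(K/2^l)(2^lh/n+1)\le64M$ batches;
- the calls to Descend use at most $K(h/n+1)\le64M$ batches.

Line 3 uses at most $M$ batches. Cyclic assignment therefore gives each agent $O(\iota^2)$ batches overall, of which $O(\iota)$ serve Descend. This amounts to $O(\iota^2nw)=O(\iota^7n)$ samples per pair.

A batch serving Descend uploads at most $J$ tables. Because $\|D^i\|_\infty=O(\sigma(4h)^i)$, each entry takes $O(\iota^2)$ bits. Every other batch uploads one table with $O(\iota)$ bits per entry.

If line 1 is executed, then $h\le\min\{MB,Mn\}$. It costs each agent at most $nw$ samples per pair and $O(BwSA\log(2S))$ bits. Summing these costs proves the stated bounds.

### B.2 Establishing the error guarantees

Define

$$\mathcal Lv=v-\gamma Pv,\qquad \mathcal L_\beta v=v-\beta Pv,\qquad \mathcal E(v)(s,a)=\sum_{s'}P(s'|s,a)\big(v(s')-v(s)\big)^2 .$$

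Expanding the square gives a pointwise form of the usual total-variance bound:

$$\gamma\mathcal E(v)\le2v\,\mathcal Lv-\mathcal L(v^2),\qquad \beta\mathcal E(v)\le2v\,\mathcal L_\beta v-\mathcal L_\beta(v^2).\tag{10}$$

In each of the next three lemmas, the input is fixed and the conclusion fails with probability $O(SAe^{-\iota})$.

**Lemma 4.** *If $0\le x\le1/\theta$, the output of $\mathrm{Estimate}(x,\theta,m)$ satisfies*

$$0\le Px-\hat x\le2\theta\,\mathcal E(x)+10\iota/(\theta m).$$

**Lemma 5.** *For $c\le0$, the vector $X$ in (2) lies in $[-\sigma,0]$ and has two properties:*

*(a) $\mathcal LX\ge c$;*

*(b) $X\le y-\sigma/2$ for every $y\ge0$ with $c\le\mathcal Ly-\sigma/h$.*

**Lemma 6.** *When $h>n$, the server's computation returns exactly the vector $X$ in (2).*

**Step 1: removing the reused samples.** Consider an ideal run in which Descend always returns (2). This run is independent of $\tilde P$. We may therefore apply Lemma 6 at each of its steps, conditionally on its past. By a union bound and induction, the actual run coincides with the ideal one with high probability.

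There are $O(\iota H)$ calls in total. For large $C_0$, all three lemmas thus hold at every call with probability at least $1-\delta$. We work on this event.

**Step 2: the iterates are supersolutions.** Suppose an epoch starts from a supersolution $V_0\le\min\{H,V^\star+u\}$. By Lemma 4, $q_k\ge r+\gamma PV_k$.

If $V_k$ is a supersolution, it follows that $c_k\ge r-\mathcal LV_k$. Lemma 5(a) then gives $\mathcal LV_{k+1}\ge r$. So all the $V_k$ are supersolutions, and $0\le V_k-V^\star\le u$.

**Step 3: a slowly varying bound on the estimation error.** Let $\Delta=\mathcal LV^\star-r\ge0$. Suppose $V$ and $V'$ are supersolutions with $x=V-V'\in[0,d]$. Then $\mathcal Lx\le\mathcal LV-r$, and the right side is nonnegative. So (10) gives

$$\frac{\gamma\mathcal E(x)}d\le2\Delta+\mathcal L\phi,\qquad\text{where }\phi=2(V-V^\star)-\frac{x^2}d .\tag{11}$$

Write $k_l=2^l\lfloor k/2^l\rfloor$. For $0\le l<L$, let $\phi_{k,l}$ be the function $\phi$ for $(V,V',d)=(V_{k_{l+1}},V_{k_l},2^l\sigma)$. Let $\phi_\circ$ be the one for $(H,V_0,H)$. Put

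$$W_k=2\lambda\Big(\frac uH\,\phi_\circ+\sum_{l<L}\phi_{k,l}\Big)\quad\text{for }k<K,\qquad W_K=W_{K-1}.$$

The table $q_k$ is assembled from the estimate for $H-V_0$ and the estimates for $V_{k_{l+1}}-V_{k_l}$ with $k_{l+1}\ne k_l$. In each of these calls, $10\iota/(\theta m)\le\lambda u/H$. The right side of (11) is nonnegative, so we may also include the levels with $k_{l+1}=k_l$. Since $4\lambda(L+1)\le1$, Lemma 4 and (11) yield

$$q_k-r-\gamma PV_k\le\Delta+\mathcal LW_k+\frac u{1000H}.\tag{12}$$

We have $2u\le K\sigma\le4u$. Hence $\|\phi_{k,l}\|_\infty\le2u$ and $\|\phi_\circ\|_\infty\le2H$. Moreover, $\phi_{k,l}$ changes only when $k$ reaches a multiple of $2^l$, and then by at most $5\cdot2^l\sigma$. Consequently,

$$\|W_k\|_\infty\le0.004u,\qquad \sum_{k<K}\|W_{k+1}-W_k\|_\infty\le10\lambda LK\sigma\le0.04u.\tag{13}$$

**Step 4: halving the error.** Let

$$z_k=V_k-V^\star-W_k,\qquad \bar z_k=\max\{u/4,\ \max_sz_k(s)\},\qquad y=\bar z_k-z_k\ge0 .$$

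By (12),

$$c_k\le q_k-V_k\le-\mathcal Lz_k+\frac u{1000H}=\mathcal Ly-\frac{\bar z_k}H+\frac u{1000H}\le\mathcal Ly-\frac\sigma h .$$

Lemma 5(b) gives $z_k+(V_{k+1}-V_k)\le\bar z_k-\sigma/2$. Thus

$$\bar z_{k+1}\le\max\{u/4,\ \bar z_k-\sigma/2\}+\|W_{k+1}-W_k\|_\infty .$$

Since $\bar z_0\le1.004u$ and $K\sigma/2\ge u$, (13) implies $\bar z_K\le0.29u$. Therefore $V_K\le V^\star+u/2$, as the next epoch requires.

After the last epoch, $\|V-V^\star\|_\infty\le\varepsilon/2$. In line 3, Hoeffding's inequality bounds the sampling error by $\varepsilon/4$, except with probability $2SAe^{-\iota}$, which we include in the union bound of Step 1. Rounding adds at most $\varepsilon/4$. This proves Theorem 2. ∎

### B.3 Proofs of auxiliary lemmas

#### B.3.1 Proof of Lemma 4

Fix $(s,a)$, and let $y=x(s')-x(s)$ and $Y=y-\theta y^2$. Then $|Y|\le2|y|\le2/\theta$. Apply the exponential Markov inequality to $\pm\theta Y/4$, using $e^t\le1+t+t^2$ for $|t|\le1$. With probability at least $1-2e^{-\iota}$,

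$$|(\hat P-P)Y|\le\frac\theta4PY^2+\frac{4\iota}{\theta m}\le\theta\,\mathcal E(x)+\frac{4\iota}{\theta m}.$$

Before rounding, $Px-\hat x=\theta\mathcal E(x)+(P-\hat P)Y+5\iota/(\theta m)$. Adding the rounding error proves the claim. ∎

#### B.3.2 Two tools for Descend

Let $D^i$ denote the iterates (3) with exact uploads, and put $e^i=D^i-D$.

**Lemma 7.** *With probability $1-O(SAe^{-\iota})$, the following holds for $\bar P\in\{\hat P,\tilde P\}$, every $v\in\{D,e^0,\dots,e^J\}$ and every $\epsilon\ge\max\{\|v\|_\infty,\eta'\}$:*

$$|(\bar P-P)v|\le\frac\lambda\epsilon\,\mathcal E(v)+\frac{\lambda\epsilon}h .$$

*When $h\le n$, the claim is made only for $\bar P=\hat P$ and $v=D$.*

*Proof.* We adapt the leave-one-out argument of Agarwal et al. (2020). Fix a state $s$. For $t\in\mathbb R^{J+1}$, impose (1) and (3) at all states other than $s$, and set the values of $D,D^1,\dots,D^J$ at $s$ equal to the coordinates of $t$.

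These equations have unique solutions, which do not involve the samples from $s$. Each equation is a $\beta$-contraction whose rewards are 2-Lipschitz in the previous iterate. The solutions are therefore $(2h)^J$-Lipschitz in $t$. They equal the actual solutions for some $t$ with $\|t\|_\infty\le\sigma(4h)^J$.

Take a net of this cube with mesh $\lambda\eta'/(100h(2h)^J)$. The logarithm of its size is $O(\iota^3)$. Bernstein's inequality and a union bound give, at all net points and all actions at $s$,

$$|(\bar P-P)v|\le\sqrt{\frac{2\iota'\mathcal E(v)}{hw}}+\frac{2\iota'\|v\|_\infty}{hw},\qquad\iota'=O(\iota^3).$$

Since $\sqrt{\mathcal E}$ is a seminorm bounded by $2\|\cdot\|_\infty$, passing to the actual solutions adds at most $\lambda\eta'/(2h)$. By the AM–GM inequality, the right side is at most $\lambda\mathcal E(v)/\epsilon+3\iota'\epsilon/(\lambda hw)$. For large $C_1$ we have $w\ge6\iota'/\lambda^2$, and the claim follows. ∎

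The second tool is an occupancy identity. Treat the option $-\sigma$ in (1) and (3) as a *stop action*. Its reward is $-\sigma$, and its transition row is zero under every kernel. Inequality (10) remains valid for this action.

Let $\mu$ be the $\beta$-discounted state-action occupancy measure, under $P$, of a deterministic stationary policy started at $s_0$. Its total mass is at most $h$, and telescoping gives

$$\langle\mu,\mathcal L_\beta v\rangle=v(s_0)\quad\text{for every }v.\tag{14}$$

#### B.3.3 Proof of Lemma 5

On $[-\sigma,\sigma]$ we have $g\ge-7\sigma/8$ and $g'\in[1/2,1]$. In particular, $X\in[-\sigma,0]$.

The vector $D$ is the optimal value for kernel $P$ and reward $c+\xi$, where

$$\xi=2\lambda\sigma/h+\beta(\hat P-P)D .$$

For the stop action, take $c=-\sigma$ and $\xi=0$. On the ordinary actions, Lemma 7 with $\epsilon=\sigma$ gives

$$\xi\ge\frac{\lambda\sigma}h-\frac\lambda\sigma\beta\mathcal E(D),\qquad |\xi|\le\frac{3\lambda\sigma}h+\frac\lambda\sigma\beta\mathcal E(D).\tag{15}$$

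**(a)** We have $\mathcal L_\beta D\ge c+\xi$. On the ordinary actions, (10) and (15) give

$$\mathcal L_\beta\,g(D)\ge g'(D)\,\mathcal L_\beta D+\frac{\beta\mathcal E(D)}{8\sigma}\ge c+\frac{\lambda\sigma}{2h}=c+2\eta,$$

where we used $c\le0$ and $\lambda\le1/8$.

Rounding changes the left side by at most $2\eta$. Hence both $\mathrm{round}(g(D))$ and $0$ satisfy $\mathcal L_\beta v\ge c$, and so does their minimum $X$. Finally, $X\le0$ and $\beta\le\gamma$ imply $\mathcal LX\ge\mathcal L_\beta X\ge c$.

**(b)** Let $\mu$ be the occupancy measure from $s_0$ of a policy attaining the maximum in (1). On its support, $\mathcal L_\beta D=c+\xi\le|\xi|$. Apply (10) and (14) to $D+\sigma\in[0,2\sigma]$:

$$\langle\mu,\beta\mathcal E(D)\rangle\le4\sigma\big(\langle\mu,|\xi|\rangle+\sigma\big).$$

Together with (15), this gives $\langle\mu,|\xi|\rangle\le7\lambda\sigma/(1-4\lambda)\le8\lambda\sigma$.

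Since $y\ge0$, the hypothesis implies $c\le\mathcal L_\beta(y-\sigma)$, including at the stop action. By (14),

$$D(s_0)=\langle\mu,c+\xi\rangle\le y(s_0)-\sigma+8\lambda\sigma .$$

Therefore $X\le\frac34D+\eta\le y-\sigma/2$. ∎

#### B.3.4 Proof of Lemma 6

As above, view $D$ as the optimal value for kernel $P$ and reward $c+\xi$. Let $G=\mathcal L_\beta D-c-\xi\ge0$ be its action gaps. By (3), $D^{i+1}$ is the optimal value after the reward is increased by

$$\xi^i=\beta(\hat P-\tilde P)e^i+\beta(\tilde P-P)e^{i+1}.$$

Thus $\mathcal L_\beta e^{i+1}\ge\xi^i-G$, and $e^{i+1}(s_0)$ is the maximum of $\langle\mu,\xi^i-G\rangle$ over occupancy measures started at $s_0$. Define

$$\Phi_i=\max_\mu\langle\mu,|\xi^i|-G\rangle,$$

where the maximum is over all policies and start states. Some policy has $G=0$ throughout, so $\|e^{i+1}\|_\infty\le\Phi_i$.

Apply (10) and (14) to $\Phi_i-e^{i+1}\in[0,2\Phi_i]$. For every $\mu$,

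$$\langle\mu,\beta\mathcal E(e^{i+1})\rangle\le4\Phi_i\big(\Phi_i+\langle\mu,G+|\xi^i|\rangle\big)\le8\Phi_i\big(\Phi_i+\langle\mu,G\rangle\big).\tag{16}$$

For $i\ge1$, take $\epsilon=\max\{\Phi_{i-1},\Phi_i,\eta'\}$. Three applications of Lemma 7, followed by (16), give

$$\langle\mu,|\xi^i|\rangle\le24\lambda\big(\epsilon+\langle\mu,G\rangle\big)+3\lambda\epsilon .$$

Hence $\Phi_i\le27\lambda\epsilon$, which implies $\Phi_i\le\frac12\max\{\Phi_{i-1},\eta'\}$. Both $D$ and $D^1$ are bounded by $\sigma$ in absolute value, so $\Phi_0\le6h\sigma$. The choice of $J$ now gives $\|D^J-D\|_\infty\le\eta'$.

It remains to account for rounded uploads. Each iteration multiplies an existing error by at most $2h$ and adds at most $h\eta'/(4h)^J$. The server's final iterate is thus within $2\eta'$ of $D$. Neither clipping nor applying $g$ increases this distance.

The output therefore equals (2) unless some $g(D(s))$ lies within $2\eta'$ of a rounding boundary. Over the random shift of the grid, this has probability at most $4S\eta'/\eta=4Se^{-\iota}$. ∎
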